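# Two Factors Suffice: Exact Regression on Arbitrary Designs under Symmetric, Non-Collinear Corruption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several responses are recorded for each sample, an unreliable sample tends to be wrong in all of them. We ask how much this correlated corruption helps an efficient algorithm. With one response, statistical query lower bounds indicate that the number of clean samples must grow as a power of the total sample size $n$. We prove that a second response can remove this cost.

Suppose that clean samples are noiseless and that $\kappa$ bounds $n$, the number $p$ of features, and the norms of the features and coefficients. Suppose that the two-dimensional corruption vectors are independent, symmetric under $e\mapsto-e$, and have probability $o(1/n)$ of falling within $3/\kappa$ of any fixed line through the origin. If the clean feature vectors contain $(\log\kappa)^{O(1)}$ disjoint bases, a randomized polynomial-time algorithm recovers the coefficients and the clean set exactly, with high probability. It needs no conditioning of the design, no isotropy of the corruption, and no bound on the corruption ratio. For designs in general position and $\kappa=n^{O(1)}$, it needs $p\cdot\mathrm{polylog}(n)$ clean samples, which is optimal up to the logarithms.

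## 1 INTRODUCTION

A careless respondent spoils every score on a personality questionnaire at once. The RMFP model [1] turns this observation into a regression problem in which several responses, called factors, share one set of corrupted samples. Its experiments show that factors benefit from pooling their estimates of that set. Its recovery bound, however, does not improve with the number of factors. What can be computed from several factors that cannot be computed from one?

The question is sharpest when most samples are corrupted. In general position, $p+1$ clean samples identify the coefficients among any number of generic corrupted ones. For one factor, efficient algorithms appear to need many more. Even with Gaussian features and Gaussian corruption, the conjectured threshold is about $p^{3/4}n^{1/4}$ clean samples [5]. Three difficulties arise in going below it with several factors.

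1) **Unknown geometry of the corruption.** Errors in different factors can be almost perfectly correlated, in a direction that changes from sample to sample. A loss based on the length of the residual may then have no useful curvature in some directions.

2) **Vanishing clean fraction.** The corruption ratio is unknown and may tend to one.

3) **Arbitrary designs.** Without a conditioning assumption, a small average prediction error can hide large errors on individual samples. An iterative method can then reinforce those errors.

This paper presents **Two-Factor Certification (TFC)**, which overcomes all three. The contributions are as follows.

- **Certifying clean samples on every design.** Under independent, symmetric, non-collinear corruption, TFC accepts no corrupted sample, with high probability. It misses at most $p(\log\kappa)^{O(1)}$ clean samples of a random half of the data, where $\kappa\ge n$ bounds the numerical range of the problem (Theorem 1).
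- **Recovering exactly from nearly minimal clean data.** Under the same assumptions, $(\log\kappa)^{O(1)}$ disjoint noiseless bases give exact recovery (Theorem 2), and one basis is necessary. An adversary may choose each corruption vector, up to one random sign and an inverse-polynomial random perturbation.
- **Separating two factors from one.** For Gaussian features, symmetry is unnecessary. Any non-collinear corruption law, independent of the features and with clean fraction $\pi$, is handled from $p(\log\kappa)^{O(1)}/\pi$ samples (Corollary 1). For one factor, the statistical query lower bound is quadratic in $1/\pi$ [4].

The logarithmic exponents are large. The results concern polynomial-time solvability, and we make no claim of practical efficiency.

Section 2 discusses earlier work and Section 3 states the model. Section 4 describes TFC, Section 5 states its guarantees, and Section 6 concludes. All proofs are in the supplement.

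## 2 RELATED WORK

**Robust regression with one factor:** Hard thresholding [2], on which [1] builds, tolerates a small fraction of adversarial corruption under subset strong convexity and smoothness. For independent symmetric errors with clean fraction $\pi$, d'Orsi, Novikov and Steurer [3] show that the Huber estimator is consistent when $n\gg p/\pi^2$ and the design is well spread. Diakonikolas et al. [4] prove that efficient statistical query algorithms need simulation complexity $\tilde\Omega(\sqrt p/\pi^2)$, even with Gaussian features and noiseless clean samples. For Gaussian corruption, Compton and Schramm [5] give an algorithm and a statistical query lower bound near $p^{3/4}n^{1/4}$ clean samples.

**Shared corruption:** The closest conceptual precedent is due to Compton and Valiant [6]. They estimate a mean from spherical Gaussian errors of unknown variances, and show that two dimensions nearly attain the known-variance rate. In joint sparse recovery, message passing with James–Stein shrinkage approaches the oracle threshold as the number of vectors grows [7, 8]. That theory concerns Gaussian matrices and proportional dimensions.

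Subspace methods allow any design in general position when there are as many independent factors as corrupted samples [9]. Robust subspace recovery [10], applied to data with $M$ factors, needs a clean fraction above $p/(p+M)$. None of these results gives a polylogarithmic dependence on $n$ for regression with a fixed number of factors.

**Algorithmic tools:** We adapt spectral filtering with matrix potentials [11, 12], online learning with the von Neumann entropy [13], Johnson–Lindenstrauss sketching, and the Kalman update. The sampling argument for disjoint bases follows Karger [14]. The new ingredients are the weight function of Section 4.1 and the potential built from it.

## 3 PROBLEM SETTING

For $i\in[n]$ and $m\in[M]$, where $M\ge2$, we observe a fixed vector $x_i\in\mathbb R^p$ and
$$y_i^{(m)}=x_i^T\beta_*^{(m)}+e_i^{(m)}.$$
The uncorrupted set $S_*\subseteq[n]$ is fixed, unknown, and shared by all factors, as in [1].

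TFC reads only two factors. Let $y_i,e_i\in\mathbb R^2$ collect their responses and errors. Put $d=2p$, $X_i=I_2\otimes x_i^T$ and $\theta_*=(\beta_*^{(1)},\beta_*^{(2)})\in\mathbb R^d$, so that
$$y_i=X_i\theta_*+e_i.\tag{1}$$

The algorithm is given a number $\kappa\ge\max\{n,p,\|\theta_*\|,\max_i\|x_i\|\}$, assumed to exceed a large absolute constant. Set $\sigma=1/\kappa$ and $L=\lceil\log\kappa\rceil$.

DEFINITION 1. ***Symmetric Correlated Corruption.*** *The vectors $e_1,\dots,e_n$ are independent, each $e_i$ has the same law as $-e_i$, and $\|e_i\|\le\sigma$ for $i\in S_*$.*

DEFINITION 2. ***Collinearity Probability.***
$$q=\max_{i\notin S_*}\ \sup_{\|b\|=1}\ \Pr\big(|b^Te_i|\le3\sigma\big).$$

We call the corruption non-collinear when $nq$ is small. The law of $e_i$ may depend on $i$, on the design and on $\theta_*$, and it need not have moments.

For example, let an adversary choose arbitrary vectors $a_i$, and let $e_i=\pm a_i+n^{-c}g_i$ with a uniform sign and a standard Gaussian $g_i$. Then $nq\le3n^{-2}$ whenever $\kappa\ge n^{c+3}$. Some condition on collinearity is needed to escape the lower bounds of [4, 5], since any one-factor instance can be padded with a second response equal to zero.

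Table 1: Parameters

| Parameters | Role |
|---|---|
| $\eta=L^{-1}$ | exponent in the weights |
| $\delta=L^{-4},\ \gamma=L^{-11},\ \epsilon=L^{-14}$ | tolerances |
| $\nu=L^{-22}$ | size of injected noise |
| $\tau=d/\gamma$ | trace budget |
| $R=2L^{13},\ J=L^{26},\ N=L^{42}$ | rounds, kernels per round, batches |
| $\Psi_{\min}=dL^{101}$ | stopping level |

The letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. Running time counts operations on real numbers, including powers, logarithms, eigendecompositions and Gaussian draws.

## 4 TFC MODEL

Section 4.1 defines the weight of a sample for a given uncertainty about its prediction. Section 4.2 combines several such weightings to reduce the uncertainty. Section 4.3 gives the algorithm. Throughout this section all $x_i$ are nonzero.

### 4.1 Corruption Weighting

For a $2\times2$ matrix $T\succ0$, called a kernel, and a residual $r\in\mathbb R^2$, define
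$$h=\frac1{1+\sigma^2\operatorname{tr}T^{-1}+r^TT^{-1}r},\qquad f(T,r)=(\det T)^{\eta}\,h^{1-2\eta},\qquad \phi(T,r)=f(T,r)\,T^{-1}r.\tag{2}$$
Set $f=0$ for singular $T$. Write $\nabla\phi$ for the Jacobian of $\phi$ in $r$.

Although $\nabla\phi$ can be indefinite, $\operatorname{tr}(T\nabla\phi)$ is positive for every residual. A distant residual has negative curvature along itself and slightly larger positive curvature across itself. This is where the second factor is used. In addition, $f$ is concave in $T$, so kernels can be selected by convex optimization.

### 4.2 Kernel Consolidation

Each sample is independently assigned to a reserve $U$ with probability $1/2$, and otherwise to one of $N$ batches uniformly. The algorithm *opens* batches one at a time and uses each once. For a family $(Z_i)$ and a batch $D$, write
$$\langle Z\rangle_D=N\sum_{i\in D}Z_i,\qquad \langle Z\rangle_U=\sum_{i\in U}Z_i.$$

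A round starts from a precision matrix $P\succ0$ and an estimate $\theta$, with residuals $r_i=y_i-X_i\theta$. Put
$$\tilde X_i=X_iP^{-1/2},\qquad T_i(K)=\tilde X_iK\tilde X_i^T,\qquad \mathcal K=\{K\succeq I:\operatorname{tr}K=\tau+d\}.$$
Given $K\in\mathcal K$ and $S\subseteq[n]$, write $T_i=T_i(K)$ and define
$$A_i=1_{i\in S}\,f(T_i,e_i)\,\tilde X_i^TT_i^{-1}\tilde X_i,\qquad H_i=1_{i\in S}\,\tilde X_i^T\,\nabla\phi(T_i,e_i)\,\tilde X_i.\tag{3}$$
Their computable versions $\hat A_i,\hat H_i$ use $r_i$ in place of $e_i$.

The round first opens a batch $D$ and forms the concave function $\hat F(K)=\langle f(T_i(K),r_i)\rangle_D$. It sets
$$\hat\Psi=\max_{\mathcal K}\hat F,\qquad \mathcal M=\{K\in\mathcal K:\hat F(K)\ge(1-2\delta)\hat\Psi\},\qquad \alpha=\frac{100\hat\Psi}{\delta\tau}.\tag{4}$$
The set $\mathcal M$ consists of the error covariances under which the most samples still look plausible. To make progress against all of them, the round performs three steps for each $j=1,\dots,J$.

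*Selection.* Choose
$$K_j=\arg\min_{K\in\mathcal M}\ \sum_{l<j}\operatorname{tr}(KB_l^2)+\sqrt J\operatorname{tr}(K\log K).\tag{5}$$

*Filtering.* Start from $S_j=[n]$ and repeat the following $2L^2$ times. Open a batch $D$ and compute $W=\langle\hat A\rangle_D$ for the current pair $(K_j,S_j)$. Put $Y=W^L/\operatorname{tr}W^L$, or $Y=I/d$ if $W=0$. Delete from $S_j$ every $i\in[n]$ with
$$\operatorname{tr}\big(T_i(K_j)^{-1}T_i(Y)\big)>1/(\delta\tau).\tag{6}$$
Given $K_j$ and $Y$, this test uses only the features of sample $i$.

*Measurement.* Open a batch $D$ and set $B_j=\alpha^{-1}\langle\hat H\rangle_D$.

The round then stores $P,\alpha,(K_j,S_j,B_j)_{j\le J}$ and the new precision
$$P'=P^{1/2}(I+Q)P^{1/2},\qquad Q=\frac1J\sum_jB_j^2.\tag{7}$$

### 4.3 Algorithm of TFC

A stored round is *replayed* on a new batch $D$ through the update
$$\theta\leftarrow\theta+P'^{-1}P^{1/2}\Big(\frac1J\sum_jB_jG_j+\nu g\Big),\qquad G_j=\frac1\alpha\Big\langle 1_{i\in S_j}\tilde X_i^T\phi\big(T_i(K_j),\,y_i-X_i\theta\big)\Big\rangle_D,\tag{8}$$
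where $g\sim\mathcal N(0,I_d)$ is fresh.

Each round computes its estimate from scratch by replaying all earlier rounds. The stored matrices are therefore independent of the signs that drive the current estimation error. This lets us control the prediction error on every sample.

**Algorithm 1: TFC**

**Input:** $(x_i,y_i)_{i\le n}$ and $\kappa$. **Output:** a set $\hat S$.

1. Draw the reserve and the batches. Set $P\leftarrow\kappa^{-4}I$.
2. For $t=0,\dots,R-1$:
   - Set $\theta\leftarrow0$ and replay rounds $0,\dots,t-1$, each on a new batch.
   - Compute (4). If $\hat\Psi\le\Psi_{\min}$, return the set (9).
   - Run selection, filtering and measurement for $j=1,\dots,J$.
   - Store the round and set $P\leftarrow P'$.
3. Return $\emptyset$.

Let $b_i$ be a unit eigenvector for the smaller eigenvalue of $T_i(I)$. The returned set is
$$\hat S=\{i\in U:\ b_i^TT_i(I)b_i<\sigma^2,\ \ |b_i^Tr_i|\le2\sigma\}.\tag{9}$$
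Thus TFC only needs to predict one linear combination of a sample's two responses.

The convex programs need only approximate solutions. The proofs allow $\hat\Psi$ to be the value at a point $K^\star\in\mathcal K$ within a factor $1-\epsilon$ of the maximum. They also allow $K_j$ to be any point of $\mathcal M$ within trace distance $\epsilon\tau$ of the minimizer. Since $\hat F$ is nonnegative and concave, $\mathcal M$ contains $(1-\delta)K^\star+\delta\mathcal K$, and hence a relative ball of radius $\delta$. The objective in (5) is strongly convex. The ellipsoid method [15] therefore finds such solutions, and TFC uses $\mathrm{poly}(n,p,L)$ operations.

## 5 RECOVERY ANALYSIS

By symmetry we may write $e_i=\chi_ia_i$, with independent uniform signs $\chi_i$ that are independent of the vectors $a_i$. Lemmas 2–4 are conditional on all the $a_i$. The quantities $f(T,e_i)$ and $\nabla\phi(T,e_i)$ do not depend on the signs.

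LEMMA 1. *Let $T\succ0$, and write $f,\phi,\nabla\phi$ for the values at $(T,r)$.*

*(a) The function $f$ is concave and increasing in $T$. For $t\ge1$ and $Z\succeq0$,*
$$t^{2\eta}f\le f(tT,r)\le tf,\qquad f(T+Z,r)\ge(1+\operatorname{tr}T^{-1}Z)^\eta f.$$

*(b) $\pm\nabla\phi\preceq fT^{-1}$ and $\operatorname{tr}(T\nabla\phi)\ge4\eta f$.*

*(c) If $\|T^{-1/2}(r'-r)\|\le\epsilon$, then $e^{-\epsilon}f\le f(T,r')\le e^\epsilon f$ and $\pm(\nabla\phi(T,r')-\nabla\phi)\preceq C\epsilon fT^{-1}$.*

*(d) If $T\preceq\kappa^9I$, then $f\le C$ and $\phi\phi^T\preceq C(f+\kappa^{-2})T^{-1}$. If also $\lambda_{\min}(T)\le2\kappa^{-6}$, then $f\le C\kappa^{-2}$.*

*(e) If $T\succeq\sigma^2I$ and $\|r\|\le\sigma$, then $f\ge c$.*

The algorithm always has $P\succeq\kappa^{-4}I$, and $2\tau\le\kappa^2$. So for $K\in\mathcal K$ we have $\operatorname{tr}(P^{-1/2}KP^{-1/2})\le\kappa^6$ and $T_i(K)\preceq\kappa^8I$. Since $K\succeq I$, we also have $\tilde X_i^TT_i(K)^{-1}\tilde X_i\preceq I$, and hence $\|A_i\|\le C$.

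The next lemma says that batches imitate the reserve. The *history* consists of the members and responses of the opened batches, together with the Gaussian vectors already drawn.

LEMMA 2. *Each statement holds with probability at least $1-\kappa^{-30}$.*

*(a) For every batch $D$ and every $K\succ0$ with $\operatorname{tr}K\le\kappa^6$, the numbers $f_i=f(X_iKX_i^T,e_i)$ satisfy*
$$|\langle f\rangle_D-\langle f\rangle_U|\le C\epsilon(\langle f\rangle_U+\Psi_{\min}).$$

*(b) Condition on the history. Fix symmetric $d\times d$ matrices with $\pm Z_i\preceq A_i$ and $\|A_i\|\le C$. Then every unopened batch $D$ satisfies*
$$\|\langle Z\rangle_D-\langle Z\rangle_U\|\le\epsilon(\|\langle A\rangle_U\|+L^{72}).$$

DEFINITION 3. ***Potential, Accuracy and Validity.*** *Let*
$$F(K)=\sum_{i\in U}f(T_i(K),e_i),\qquad \Psi(P)=\sup\{F(K):K\succ0,\ \operatorname{tr}K\le\tau\}.$$
*An estimate $\theta$ is accurate for $P$ if $\|T_i(I)^{-1/2}X_i(\theta-\theta_*)\|\le\epsilon$ for all $i\in[n]$. A stored round is valid for a batch $D$ if, for every $j$, the matrices (3) for $(K_j,S_j)$ satisfy*
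$$\|B_j\|\le1,\qquad\|\langle A\rangle_D\|\le\alpha,\qquad\|\alpha^{-1}\langle H\rangle_D-B_j\|\le C_1\epsilon,$$
*where $C_1$ is a sufficiently large absolute constant.*

LEMMA 3. *Suppose a round starts with an estimate accurate for $P$. Suppose the conclusion of Lemma 2(a) holds. Suppose also that the conclusion of Lemma 2(b) holds for $Z=A$ and $Z=H$ before each filtering or measurement batch is opened.*

*(a) If the algorithm stops, then $\Psi(P)\le2\Psi_{\min}$.*

*(b) Otherwise $\Psi(P)\ge\Psi_{\min}/2$, the stored round is valid for all later batches, and $\Psi(P')\le e^{-\gamma\eta}\Psi(P)$.*

LEMMA 4. *Condition on the history after $t\le R$ rounds and on the members of $t$ unopened batches. Suppose each stored round is valid for the batch on which it is replayed. Then the replayed estimate is accurate for the current precision with probability at least $1-\kappa^{-30}$.*

Alternating Lemmas 3 and 4 gives the main results.

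THEOREM 1. *Let $x_1,\dots,x_n$ be any nonzero vectors, let $\kappa$ be as in Section 3, and assume Definition 1. With probability at least $1-\kappa^{-20}-nq$, Algorithm 1 returns a set $\hat S$ with*
$$\hat S\subseteq S_*,\qquad |(S_*\cap U)\setminus\hat S|\le C\,p\,L^{101}.$$

THEOREM 2. *Let $\kappa$ be as in Section 3 and assume Definition 1. Suppose that $e_i^{(m)}=0$ for all $i\in S_*$ and all $m$, and that $(x_i)_{i\in S_*}$ contains $L^{105}$ disjoint bases of $\mathbb R^p$. There is a randomized algorithm that, given the data and $\kappa$, uses $\mathrm{poly}(n,p,M,L)$ operations and returns $S_*$ and all $\beta_*^{(m)}$ exactly with probability at least $1-\kappa^{-10}-2nq$.*

If every $p$ clean feature vectors are linearly independent, the condition on bases is just $|S_*|\ge pL^{105}$. Outside $S_*$, the errors of factors $3,\dots,M$ are unrestricted. At least one clean basis is necessary in general: under Gaussian corruption, a coefficient direction unseen by the clean samples cannot be recovered exactly.

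COROLLARY 1. *Let $M=2$ and let the $x_i\sim\mathcal N(0,I_p)$ be independent. Let the $e_i$ be independent of each other and of the features. Suppose that $e_i=0$ with probability $\pi$, and that $e_i$ is otherwise drawn from any law satisfying $\sup_{\|b\|=1}\Pr(|b^Te|\le3/\kappa)\le q$. If $\kappa\ge\max\{n,\|\theta_*\|,C\}$ and $n\ge2pL^{105}/\pi$, then $\theta_*$ can be recovered exactly in $\mathrm{poly}(n,L)$ operations with probability at least $1-2\kappa^{-10}-2nq$.*

## 6 CONCLUSION

Correlated corruption changes what robust regression can compute. When the corruption is independent, symmetric and non-collinear, two factors allow exact polynomial-time recovery on any design whose noiseless clean samples contain $(\log\kappa)^{O(1)}$ disjoint bases. The analysis does not cover adversarially chosen signs. Theorem 1 tolerates dense noise only up to $1/\kappa$, and Theorem 2 assumes none. Larger noise, smaller exponents, and a sample bound free of $\kappa$ remain open.

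## SUPPLEMENT: PROOFS

### A. Standard tools

We use Chernoff bounds and the following facts.

**(F1)** [16] Let $Z_i$ be independent, symmetric, mean-zero $d\times d$ matrices with $\|Z_i\|\le b$ and $\|\sum\mathbb EZ_i^2\|\le v$. Then
$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

**(F2)** [17] The singular values of a $2\times k$ standard Gaussian matrix lie within $\sqrt2+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

**(F3)** Let $\mathcal D$ be a compact convex set of positive semidefinite $d\times d$ matrices of trace one. Let $Q_1,\dots,Q_J$ be symmetric with $\|Q_j\|\le1$. If $Z_j$ minimizes $\sum_{l<j}\operatorname{tr}(ZQ_l)+\sqrt J\operatorname{tr}(Z\log Z)$ over $\mathcal D$, then
$$\sum_j\operatorname{tr}((Z_j-Z)Q_j)\le\sqrt J(1+\log d)\quad\text{for all }Z\in\mathcal D.$$
This is the follow-the-regularized-leader bound [13]. The negative entropy is 1-strongly convex in trace norm by the quantum Pinsker inequality.

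**(F4)** [18] If a random vector has density $e^{-V}$ with $\nabla^2V\succeq aI$, then every 1-Lipschitz function $u$ of it satisfies $\mathbb Ee^{t(u-\mathbb Eu)}\le e^{t^2/(2a)}$.

### B. Proof of Lemma 1

(a) Put $E=\sigma^2I+rr^T$. By Cauchy–Schwarz,
$$s(T):=\frac1{\operatorname{tr}(ET^{-1})}=\min\{\operatorname{tr}(W^TTW):\operatorname{tr}(W^TE^{1/2})=1\}.$$
So $s$ is concave and increasing, and so is $h=s/(1+s)$. The function $f$ is a weighted geometric mean of $h$ and $\sqrt{\det T}$. The latter is concave and increasing on $2\times2$ positive definite matrices, so $f$ is too. The inequalities follow from $h(T)\le h(tT)\le t\,h(T)$ and $\det(I+T^{-1}Z)\ge1+\operatorname{tr}T^{-1}Z$.

(b) With $z=T^{-1/2}r$, differentiation gives
$$T^{1/2}\,\nabla\phi\,T^{1/2}=f\cdot\big(I-2(1-2\eta)h\,zz^T\big).\tag{10}$$
Since $h\|z\|^2\le1$, the matrix in parentheses has eigenvalues in $[-1,1]$ and trace at least $2-2(1-2\eta)=4\eta$.

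(c) We have $\|\nabla_z\log f\|\le2h\|z\|\le1$, and the map $z\mapsto hzz^T$ is $C$-Lipschitz. Apply (10).

(d) Here $(\det T)^\eta\le e^{18}$, so $f\le Ch^{1/2}\le C$. Also $\phi\phi^T\preceq f^2\|z\|^2T^{-1}$. If $h\ge\kappa^{-4}$, then $f\|z\|^2\le Ch^{-2\eta}\le C$. Otherwise $f^2\|z\|^2\le Ch^{1-4\eta}\le C\kappa^{-2}$. For the last claim, use $h\le\lambda_{\min}(T)/\sigma^2\le2\kappa^{-4}$.

(e) Here $h\ge1/4$ and $(\det T)^\eta\ge e^{-4}$. ∎

### C. Proof of Lemma 2

(a) Fix $K$ and let $k=\lceil CL/\epsilon^2\rceil$. Take $W=K^{1/2}G/\sqrt k$, where $G$ is a $d\times k$ standard Gaussian matrix. By (F2) and Markov's inequality, some realization satisfies $\|W\|_F\le2\kappa^3$ and
$$e^{-\epsilon}X_iKX_i^T\preceq X_iWW^TX_i^T\preceq e^{\epsilon}X_iKX_i^T\quad\text{for all }i.$$

Round $W$ to a point $W'$ of a fixed $\kappa^{-13}$-net of this Frobenius ball. The net has at most $\exp(CdL^{30})$ points. Rounding changes each $X_iWW^TX_i^T$ by at most $\kappa^{-7}$ in norm. If its smaller eigenvalue exceeds $\kappa^{-6}$, this is a relative change of at most $1/\kappa$. Otherwise, the weight is at most $C\kappa^{-2}$ both before and after rounding. By Lemma 1(a,d), the numbers $f_i'=f(X_iW'W'^TX_i^T,e_i)$ therefore satisfy
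$$|f_i'-f_i|\le C\epsilon f_i+C\kappa^{-2}.$$

For a fixed net point, $\langle f'\rangle_D$ and $\langle f'\rangle_U$ both have mean $\mu=\frac12\sum_if_i'$. Each is a sum of independent terms in $[0,CN]$. Each is thus within $\epsilon(\mu+\Psi_{\min})$ of $\mu$, except with probability
$$2\exp(-c\epsilon^2\Psi_{\min}/N)=2\exp(-cdL^{31}).$$
Take a union bound over the net and the batches. The additive rounding errors total at most $CNn\kappa^{-2}\le C$, and (a) follows.

(b) Given the history, the samples outside the opened batches have independent assignments. Each lies in $U$ with a common probability $\rho\ge1/2$, and in $D$ with probability $\rho/N$. Let $a$ be the norm of the sum of their matrices $A_i$.

The matrices $(N1_{i\in D}-1_{i\in U})Z_i$ have mean zero and norm at most $CN$. Writing $Z_i=A_i^{1/2}E_iA_i^{1/2}$ with $\|E_i\|\le1$ shows that $Z_i^2\preceq CA_i$. By (F1), their sum has norm at most $C\sqrt{NLa}+CNL$ for every $D$, except with probability $\kappa^{-31}$.

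A Chernoff bound along a top eigenvector gives $a\le4\|\langle A\rangle_U\|+CL$, except with probability $\kappa^{-31}$. The claim follows from the arithmetic–geometric mean inequality, since $NL/\epsilon^2=L^{71}$. ∎

### D. Proof of Lemma 3

Write $\Psi=\Psi(P)$. By Lemma 1(a), every $K\succ0$ satisfies
$$F(K)\le\Psi\cdot\max\{1,\operatorname{tr}K/\tau\}.\tag{11}$$
If $\operatorname{tr}K\le\tau$, then $K^+=I+(\tau/\operatorname{tr}K)K$ lies in $\mathcal K$ and $F(K^+)\ge F(K)$. Hence $\Psi\le\max_{\mathcal K}F\le(1+\gamma)\Psi$.

**Step 1: the set $\mathcal M$.** For $K\in\mathcal K$ we have $T_i(K)\succeq T_i(I)$. Accuracy therefore lets us apply Lemma 1(c) to $r_i$ and $e_i$. Together with Lemma 2(a), this gives
$$|\hat F-F|\le C\epsilon(F+\Psi_{\min})\quad\text{on }\mathcal K.$$
If $\hat\Psi\le\Psi_{\min}$, it follows that $\Psi\le2\Psi_{\min}$, which is (a).

Otherwise $\Psi\ge\Psi_{\min}/2$. Then $|\hat F-F|\le C\epsilon\Psi$ on $\mathcal K$, and $|\hat\Psi-\Psi|\le2\gamma\Psi$. Since $\epsilon$ and $\gamma$ are much smaller than $\delta$,
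$$\{K\in\mathcal K:F(K)\ge(1-\delta)\Psi\}\ \subseteq\ \mathcal M\ \subseteq\ \{K\in\mathcal K:F(K)\ge(1-3\delta)\Psi\}.\tag{12}$$
Put $\alpha_0=\Psi/(\delta\tau)$. Then $\alpha_0\ge L^{94}/2$ and $99\alpha_0\le\alpha\le101\alpha_0$.

In Steps 2–4, fix $j$ and write $K=K_j$ and $f_i=f(T_i(K),e_i)$.

**Step 2: filtering deletes little weight.** In one filtering iteration, compare $K$ with $K+\delta\tau Y$. By Lemma 1(a), no weight decreases under this change, and the weight of each sample satisfying (6) grows by a factor of at least $2^\eta\ge1+\eta/2$. By (11) and (12),
$$F(K+\delta\tau Y)-F(K)\le5\delta\Psi.$$
So the deleted members of $U$ have total weight at most $10\delta\Psi/\eta$. All $2L^2$ iterations together delete at most $20\Psi/L$. At the end,
$$\sum_{i\in U\cap S_j}f_i\ge\Psi/2.\tag{13}$$

**Step 3: filtering bounds the spectrum.** Let $\mathcal A$ and $\mathcal A'\preceq\mathcal A$ be the values of $\langle A\rangle_U$ before and after an iteration. Let $w$ and $w'\le w$ be their Schatten $(L+1)$-norms. Suppose $w\ge60\alpha_0$. Lemmas 1(c) and 2(b) give $\xi:=\|W-\mathcal A\|\le C\epsilon w$. By (6),
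$$\operatorname{tr}(Y\mathcal A')\le F(K)/(\delta\tau)\le2\alpha_0.$$

Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $\mathcal A'$. Jensen's inequality gives
$$v_k^TW^Lv_k\ge(v_k^TWv_k)^L\ge(\lambda_k-\xi)_+^L.$$
Since $d^{1/(L+1)}\le3$, Hölder's inequality now yields
$$\sum_k(\lambda_k-\xi)_+^{L+1}\le\operatorname{tr}(W^L\mathcal A')\le2\alpha_0\operatorname{tr}W^L\le6\alpha_0(w+3\xi)^L.$$
By Minkowski's inequality,
$$w'\le\big(10^{-1/(L+1)}+C\epsilon\big)w\le e^{-1/L}w.$$
Initially $w\le Cn$. After $2L^2$ iterations we therefore have $\|\langle A\rangle_U\|\le60\alpha_0$.

**Step 4: validity and curvature.** Apply Lemma 2(b) just before the measurement batch is opened. That batch and all later batches satisfy
$$\|\langle A\rangle_D\|\le0.7\alpha,\qquad \|\langle H\rangle_D-\langle H\rangle_U\|\le\epsilon\alpha.$$
Lemma 1(c) then gives $\|B_j-\alpha^{-1}\langle H\rangle_U\|\le C\epsilon$. Since $\pm H_i\preceq A_i$, we also get $\|B_j\|\le1$. These bounds prove validity.

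By Lemma 1(b) and (13), $\operatorname{tr}(K\langle H\rangle_U)\ge2\eta\Psi$. Thus
$$\operatorname{tr}(KB_j)\ge\frac{2\eta\delta\tau}{101}-C\epsilon\tau\ge\frac{\tau}{60L^5}.$$
By Cauchy–Schwarz and $\operatorname{tr}K\le2\tau$,
$$\operatorname{tr}(K_jB_j^2)\ge\frac{(\operatorname{tr}K_jB_j)^2}{\operatorname{tr}K_j}\ge\frac{\tau}{7200L^{10}}\ge4\gamma\tau.\tag{14}$$

**Step 5: the potential decreases.** Apply (F3) to $\mathcal M/(\tau+d)$ with $Q_j=B_j^2$. The average regret, including the error of the approximate minimizers, is at most
$$\frac{2\tau(1+\log d)}{\sqrt J}+\epsilon\tau\le\gamma\tau.$$
By (14),
$$\operatorname{tr}(KQ)\ge3\gamma\tau\quad\text{for every }K\in\mathcal M.\tag{15}$$

Keep $F$ defined through the old precision $P$. The substitution $P'^{-1/2}K'P'^{-1/2}=P^{-1/2}KP^{-1/2}$ shows that
$$\Psi(P')=\sup\{F(K):K\succ0,\ \operatorname{tr}((I+Q)K)\le\tau\}.$$
Take such a $K$ and suppose $F(K)\ge(1-\delta)\Psi$. Then $\operatorname{tr}K\le\tau$, and $K^+\in\mathcal M$ by (12). Since $\operatorname{tr}Q\le d=\gamma\tau$, applying (15) to $K^+$ gives $\operatorname{tr}(KQ)\ge2\gamma\operatorname{tr}K$. Hence $(1+2\gamma)\operatorname{tr}K\le\tau$, and Lemma 1(a) gives
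$$\Psi\ge F((1+2\gamma)K)\ge(1+2\gamma)^{2\eta}F(K).$$
Therefore $\Psi(P')\le\max\{1-\delta,(1+2\gamma)^{-2\eta}\}\Psi\le e^{-\gamma\eta}\Psi$. ∎

### E. Proof of Lemma 4

Under the stated conditioning, all stored matrices are fixed. The signs in the replay batches are still independent and uniform.

Let $P_s$ and $\theta_s$ be the precision and the estimate after $s$ replay steps, and put $\Delta_s=P_s^{1/2}(\theta_*-\theta_s)$. Then $\|\Delta_0\|\le1/\kappa$. In the notation of round $s$, equations (7) and (8) give
$$\Delta_{s+1}=O_s\Big[\Delta_s-\frac1J\sum_jB_j(G_j-B_j\Delta_s)-\nu g\Big],\qquad O_s=P_{s+1}^{-1/2}P_s^{1/2}.\tag{16}$$
Here $\|O_s\|\le1$, because $P_s\preceq P_{s+1}$. The residuals inside $G_j$ are $e_i+\tilde X_i\Delta_s$.

**Step 1: a surrogate recursion.** For a kernel $T$, let $\Pi$ be the projection onto $\{v:\|T^{-1/2}v\|\le\epsilon\}$ in the norm $\|T^{-1/2}\cdot\|$. This map is odd and 1-Lipschitz in that norm. In each $G_j$, replace $\phi(T,e_i+v)$ by
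$$\phi(T,e_i+\Pi v)+\nabla\phi(T,e_i)(v-\Pi v).\tag{17}$$
We analyze this surrogate, and show at the end that it agrees with the actual recursion.

Expression (17) equals $\nabla\phi(T,e_i)v+\psi(v)$, where, by Lemma 1(c),
$$\|T^{1/2}(\psi(v)-\psi(v'))\|\le C\epsilon f(T,e_i)\|T^{-1/2}(v-v')\|.$$
By Cauchy–Schwarz and $\|\langle A\rangle_D\|\le\alpha$, the contribution of these remainders to $G_j$ is $C\epsilon$-Lipschitz in $\Delta_s$. The linear part of $G_j$ is $\alpha^{-1}\langle H\rangle_D\Delta_s$. Validity now shows that $G_j-B_j\Delta_s$ is $C\epsilon$-Lipschitz for every choice of signs.

So each surrogate step is $(1+C\epsilon)$-Lipschitz in $\Delta_s$. It is also odd under simultaneous negation of $\Delta_s$, the signs and $g$.

**Step 2: concentration in one step.** Fix $\Delta_s$. Each summand of $G_j$ depends on one sign, so
$$\frac1J\sum_jB_jG_j=m+\sum_{i\in D}\chi_ic_i$$
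for fixed vectors $m$ and $c_i$. The second term of (17) is even in $e_i$ and does not contribute to $c_i$. Jensen's inequality over $j$, Lemma 1(c,d) and validity give
$$\Sigma:=\sum_ic_ic_i^T\preceq C\Big(\frac N\alpha+\frac{N^2n}{\alpha^2\kappa^2}\Big)I\preceq\frac{\nu^2}4I.$$
The last step uses $\alpha\ge L^{94}$, which holds in every stored round.

With independent standard Gaussians $g_i\in\mathbb R$ and $g'\in\mathbb R^d$, we therefore have
$$\sum_i\chi_ic_i+\nu g\ \overset{d}{=}\ \sum_i(\chi_i+2g_i)c_i+(\nu^2I-4\Sigma)^{1/2}g'.$$
The density of $\chi_i+2g_i$ is proportional to $e^{-x^2/8}\cosh(x/4)$. The second derivative of its negative logarithm is at least $3/16$. The right side is thus the image, under a linear map of norm at most $\nu$, of a vector to which (F4) applies. Consequently, given $\Delta_s$, every 1-Lipschitz function of $\Delta_{s+1}$ is sub-Gaussian about its mean with variance proxy $6\nu^2$.

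**Step 3: concentration along the replay.** Fix $k\le t$ and a unit vector $u$. For the surrogate chain, define
$$m_s(\Delta)=\mathbb E[u^T\Delta_k\mid\Delta_s=\Delta].$$
By Step 1, $m_s$ is odd and has Lipschitz constant at most $(1+C\epsilon)^R\le2$. In particular $|m_0(\Delta_0)|\le2/\kappa$.

By Step 2, the martingale $m_s(\Delta_s)$ has conditionally sub-Gaussian increments with variance proxy $24\nu^2$. So, except with probability $\kappa^{-33}$,
$$|u^T\Delta_k|\le2/\kappa+C\nu\sqrt{RL}\le\epsilon/2.$$

Apply this, for all $i$ and $k$, to the two orthonormal rows of $(X_iP_k^{-1}X_i^T)^{-1/2}X_iP_k^{-1/2}$. Except with probability $\kappa^{-30}$, every surrogate estimate $\theta_k$ is accurate for $P_k$. Since $T_i(K_j)\succeq T_i(I)$, no projection in (17) is then active. By induction, the surrogate and actual recursions coincide. ∎

### F. Proof of Theorem 1

The algorithm opens at most $R\big(R+1+J(2L^2+1)\big)\le N$ batches. We use Lemma 2(a) once, Lemma 2(b) at most $2N$ times, and Lemma 4 at most $R$ times. The validity needed in Lemma 4 is determined by the variables conditioned on there, and follows from Lemma 3 for the earlier rounds. The accuracy needed in Lemma 3 follows from Lemma 4. So all conclusions hold together, except with probability $\kappa^{-20}$. Work on this event.

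The initial potential is at most $Cn$, and each completed round multiplies it by at most $\exp(-L^{-12})$. A round is completed only if the potential is at least $\Psi_{\min}/2$. The algorithm therefore stops at some $t<R$, with $\theta$ accurate for $P$ and
$$F(I)\le\Psi(P)\le2\Psi_{\min}.$$

By Lemma 1(e), at most $C\Psi_{\min}$ samples of $S_*\cap U$ have $T_i(I)\succeq\sigma^2I$. For every sample with $b_i^TT_i(I)b_i<\sigma^2$, accuracy gives
$$|b_i^T(r_i-e_i)|\le\epsilon\sigma.$$
All other members of $S_*\cap U$ are therefore accepted, and every accepted sample has $|b_i^Te_i|\le3\sigma$.

Now remove the conditioning on the $a_i$. Given the assignment of samples to batches, the final $P$ depends only on the design, the responses outside $U$, and the Gaussian draws. So $b_i$ is independent of $e_i$ for $i\in U$. By Definition 2, the probability that some $i\in U\setminus S_*$ has $|b_i^Te_i|\le3\sigma$ is at most $nq$. ∎

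### G. Proof of Theorem 2

Assign the samples independently and uniformly to $\ell=\lfloor\log_2p\rfloor+1\le2L$ parts. We run Algorithm 1 at most once on each part. A given sample lies in the reserve of a given part with probability at least $1/(4L)$.

**Each reserve contains many clean bases.** Divide the $L^{105}$ clean bases into $L^{102}$ groups of size $L^3$. Fix a group and a reserve, and reveal the sampled members one basis at a time. If the vectors sampled so far span a subspace of codimension $k$, the next basis contains $k$ vectors that are independent modulo this subspace. The expected codimension thus shrinks by a factor of at most $1-1/(4L)$.

After the whole group, the expected codimension is at most $p\,e^{-L^2/4}$. By Markov's inequality and a union bound, every reserve contains $L^{102}$ disjoint clean bases, except with probability $\kappa^{-20}$.

**Each run halves the unknown dimension.** Let $V$ be the span of the features accepted so far, and let $p'$ be its codimension. Suppose $p'\ge1$ and all accepted samples are clean. Then $v^T\beta_*^{(m)}$ is known exactly for every $v\in V$.

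In the next part, subtract from each response the contribution of the component of $x_i$ in $V$. Replace $x_i$ by its component in $V^\perp$, and drop the sample if this component is zero. The result is an instance of (1) with $p'$ features, the same errors and the same $\kappa$. Its errors are independent of the earlier runs.

By Theorem 1, the run misses at most $Cp'L^{101}$ clean reserve samples outside $V$. One of the $L^{102}$ bases therefore has fewer than $p'/2$ missed members. Its other members lie in $V$ or are accepted, so the new codimension is below $p'/2$.

After at most $\ell$ runs, the accepted samples are clean and span $\mathbb R^p$. Solving their linear equations gives every $\beta_*^{(m)}$. Since the parts are disjoint, the total failure probability is at most $(\ell+1)\kappa^{-20}+nq$. Finally, $S_*=\{i:y_i=X_i\theta_*\}$ unless some corrupted sample has $e_i=0$, which has probability at most $nq$. ∎

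### H. Proof of Corollary 1

Multiply each pair $(x_i,y_i)$ by an independent uniform sign. Since $x_i$ is symmetric, the new features are independent of the new errors. The new errors are symmetric and obey the same bound $q$.

Except with probability $\kappa^{-10}$, all $\|x_i\|\le\kappa$ and at least $\pi n/2\ge pL^{105}$ samples are clean. Almost surely, every $p$ feature vectors are linearly independent. Condition on the features and the clean set, and apply Theorem 2. ∎
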